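# A Short Proof of the Corrected Oracle Theorem for Penalized Empirical Likelihood with Growing Dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Leng & Tang (2012) stated an oracle property for penalized empirical likelihood with $p=o(n^{1/5})$ parameters and moments of order above $10/3$. We give a short proof under the same growth, moment and tuning rates. It rests on one estimate: near the true parameter, the normalized empirical log-likelihood ratio is an explicit quadratic plus a function with Lipschitz constant $o_p(n^{-1/2})$. The statement needs correction. We add customary conditions on the parameter space, the Jacobian and the penalty, and show by counterexamples that they cannot be omitted. The theorem then holds for every local minimizer in a shrinking ball about the true parameter. It holds for the global minimizer exactly when that minimizer lies in the ball with probability tending to one. This can fail even for a normal mean, and we give sufficient conditions for it.

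*Some key words*: Empirical likelihood; General estimating equations; Lipschitz perturbation; Oracle property; Variable selection.

## 1. INTRODUCTION

Empirical likelihood turns moment restrictions into a criterion that can be used much like a parametric likelihood (Owen, 2001). Consider independent copies $Z_1,\ldots,Z_n$ of an observation $Z$, and an estimating function $g(z;\theta)\in\mathbb R^r$, where $\theta\in\Theta\subset\mathbb R^p$ and $E\{g(Z;\theta_0)\}=0$. With $g_i(\theta)=g(Z_i;\theta)$, the criterion is

$$
\ell(\theta)=-\log\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_ig_i(\theta)=0\Big\},\tag{1}
$$

and is $+\infty$ if no weights are feasible. For fixed $p$ and $r$, Qin & Lawless (1994) proved that minimizing $\ell$ near $\theta_0$ gives an efficient estimator. Leng & Tang (2012) let both dimensions grow and added a penalty. Their main result, Theorem 3, is the oracle property of Fan & Li (2001): zero coefficients are estimated as zero, and the others as accurately as if the zeros were known.

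Their proof, as outlined in their Appendix, has several stages. Three lemmas modelled on Newey & Smith (2004) give consistency, an argument from Huang et al. (2008) gives a rate, a fourth lemma bounds the Lagrange multiplier, and stochastic expansions follow. The closest later treatment is that of Chang et al. (2015), who allow dependent data. They also obtain rates for the estimator and the multiplier first, and then expand score equations derived with the implicit function and envelope theorems. Chang et al. (2018) reach much higher dimensions with a second penalty, and Ando & Sueishi (2019) study the convergence rate of the penalized estimator. We stay in the setting of Leng & Tang.

Quadratic approximation of $\ell$ is a familiar tool. Hjort et al. (2009), Peng & Schick (2013) and Shen & Xu (2026) approximate its value in growing dimension, and Peng & Schick (2018) base estimation on a locally uniform expansion. We bound the Lipschitz constant of the approximation error. That such a bound controls minimizers is a known principle of perturbation analysis (Bonnans & Shapiro, 2000, §4.4). The paper makes two contributions.

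1. We obtain the Lipschitz bound by completing a square in the dual criterion. Sparsity and the limit law then each follow from a move along a line segment. No preliminary consistency or rate theorem is needed. The optimal multiplier is neither expanded nor differentiated, and no random matrix is inverted. The only probabilistic tools are elementary moment inequalities and Lyapunov's central limit theorem.
2. We show that the original statement needs further regularity conditions, and that even under them its minimizer must be understood locally. Under those conditions, the local theorem covers every case in which the assertion about the global minimizer is true.

The complete proof of the oracle theorem occupies the first three parts of the Appendix. Theorems 2–4 are numbered like their counterparts in Leng & Tang (2012).

## 2. EMPIRICAL LIKELIHOOD WITH GROWING DIMENSION

The model may depend on $n$, but constants do not. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $P_n$ for the sample average and $\dot g=\partial g/\partial\theta^{\mathrm T}$. Put $a_n=(p/n)^{1/2}$ and

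$$
\bar g=P_ng(\theta_0),\quad \Sigma=E\{gg^{\mathrm T}(\theta_0)\},\quad \Gamma=E\{\dot g(\theta_0)\},\quad V=(\Gamma^{\mathrm T}\Sigma^{-1}\Gamma)^{-1}.
$$

Conditions labelled A are those of Leng & Tang, with A.3 and A.4 slightly weakened.

- **A.1** The set $\Theta$ is compact, and $\theta_0$ is the only zero of $E\{g(\theta)\}$ in it.
- **A.2** For some $\alpha>10/3$, $E\{\sup_{\theta\in\Theta}\|g(\theta)\|^\alpha\}=O(r^{\alpha/2})$.
- **A.3** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.
- **A.4** We have $p^5/n\to0$ and $p\le r=O(p)$.
- **A.5** The function $g$ is twice continuously differentiable in $\theta$. On $\Theta$, the first and second partial derivatives of its components are bounded in absolute value by functions $K_{ij}(z)$ and $H_{ijk}(z)$ with uniformly bounded second moments.

We also need the following condition, a version of which appears in Condition (A.2) of Chang et al. (2015).

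- **B.1** The singular values of $\Gamma$ are bounded away from zero and infinity, and $\mathrm{dist}(\theta_0,\mathbb R^p\setminus\Theta)/a_n\to\infty$.

Let $T=p^{1/2}n^{3/10}$. Since $a_nT=(p^5/n)^{1/5}\to0$, we can choose $\rho=\rho_n$ such that

$$
\rho/a_n\to\infty,\qquad \rho T\to0,\qquad \mathcal N=\{\theta:\|\theta-\theta_0\|\le\rho\}\subset\Theta.\tag{2}
$$

Any such choice will do. Define

$$
\mu(\theta)=\bar g+\Gamma(\theta-\theta_0),\qquad Q(\theta)=\tfrac12\mu(\theta)^{\mathrm T}\Sigma^{-1}\mu(\theta).
$$

**THEOREM 1.** *Assume A.1–A.5 and B.1. There is $\varepsilon_n=o_p(n^{-1/2})$ such that, with probability tending to one, $\ell/n-Q$ is finite and $\varepsilon_n$-Lipschitz on $\mathcal N$.*

We call an estimator a *local minimizer on* a set if, with probability tending to one, it locally minimizes the criterion restricted to that set. Boundary points are allowed, so a minimizer over $\mathcal N$ qualifies. So does any local or global minimizer over $\Theta$ whose error is $O_p(a_n)$.

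**THEOREM 2.** *Assume A.1–A.5 and B.1, and let $\hat\theta_E$ be a local minimizer of $\ell$ on $\mathcal N$. Then $\|\hat\theta_E-\theta_0\|=O_p(a_n)$. For fixed $q$ and any $q\times p$ matrices with $A_nA_n^{\mathrm T}\to G$, $\sqrt nA_nV^{-1/2}(\hat\theta_E-\theta_0)\to N(0,G)$ in distribution.*

## 3. PENALIZED EMPIRICAL LIKELIHOOD

For a penalty $p_\tau$ with tuning parameter $\tau=\tau_n$, let

$$
\ell_p(\theta)=\ell(\theta)+n\pi(\theta),\qquad \pi(\theta)=\sum_{j=1}^pp_\tau(|\theta_j|).
$$

Let $\mathcal A=\{j:\theta_{0j}\ne0\}$ have $d\ge1$ elements, and put $\beta=\min_{j\in\mathcal A}|\theta_{0j}|$. Split $\theta$ into a block $\theta_1$ indexed by $\mathcal A$ and the remaining block $\theta_2$, whose true values are $\theta_{10}$ and $0$. Partition $\Gamma=(\Gamma_1,\Gamma_2)$ and $V$ accordingly. By the Schur complement formula,

$$
V_p=V_{11}-V_{12}V_{22}^{-1}V_{21}=(\Gamma_1^{\mathrm T}\Sigma^{-1}\Gamma_1)^{-1},
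$$

which is the efficient variance when $\theta_2=0$ is known. The conditions on the penalty are as follows.

- **A.6** We have $\tau/a_n\to\infty$ and $\beta/\tau\to\infty$.
- **A.7** We have $\max_{j\in\mathcal A}|p_\tau'(|\theta_{0j}|)|=o\{(np)^{-1/2}\}$ and $\max_{j\in\mathcal A}|p_\tau''(|\theta_{0j}|)|=o(p^{-1/2})$.
- **B.2** The penalty is continuous. There is $c>0$ such that, for each fixed $C$ and all large $n$, $p_\tau'\ge c\tau$ on $(0,Ca_n]$. For each fixed $C$, the bound on $p_\tau''$ in A.7 holds uniformly within distance $Ca_n$ of the points $|\theta_{0j}|$, $j\in\mathcal A$.

Fan & Peng (2004) impose conditions that serve the same purpose as B.2. Under A.6, both A.7 and B.2 hold for the smoothly clipped absolute deviation penalty (Fan & Li, 2001) and the minimax concave penalty (Zhang, 2010).

We have corrected two misprints in the version of Leng & Tang's paper that we consulted. Its A.6 gives the second limit as $0$, although the accompanying text requires $\infty$. Its Theorem 3 standardizes by $V_p^{-1}$ in place of $V_p^{-1/2}$.

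For the penalized problem we require $\rho$ to satisfy (2) and

$$
\rho/\tau\to0,\qquad p_\tau'\ge c\tau\ \text{ on }(0,\rho],\qquad \rho\max_{j\in\mathcal A}\ \sup_{|t-|\theta_{0j}||\le\rho}|p_\tau''(t)|=o(n^{-1/2}).\tag{3}
$$

This is no further assumption. All requirements except $\rho/a_n\to\infty$ hold for $\rho=Ca_n$ with $C$ fixed, and hence also when $C\to\infty$ slowly enough. For the two penalties above, $\rho/\tau\to0$ implies the rest of (3), with $c=1/2$.

**THEOREM 3.** *Assume A.1–A.7, B.1 and B.2. With probability tending to one, $\ell_p$ has a finite minimum on $\mathcal N$. Every local minimizer $\hat\theta$ of $\ell_p$ on $\mathcal N$ has the following properties.*

1. *The probability that $\hat\theta_2=0$ tends to one.*
2. *For fixed $q$ and any $q\times d$ matrices with $B_nB_n^{\mathrm T}\to G$, $\sqrt nB_nV_p^{-1/2}(\hat\theta_1-\theta_{10})\to N(0,G)$ in distribution.*

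*Moreover,*

$$
\|\hat\theta_1-\theta_{10}+V_p\Gamma_1^{\mathrm T}\Sigma^{-1}\bar g\|=o_p(n^{-1/2}).\tag{4}
$$

In particular $\|\hat\theta-\theta_0\|=O_p(a_n)$. With probability tending to one, $\hat\theta$ is therefore interior to $\mathcal N$ and is a local minimizer of the unrestricted criterion.

The same argument gives Wilks' theorem. Let $L_n$ be $q\times d$, with $q$ fixed and $L_nL_n^{\mathrm T}=I_q$.

**THEOREM 4.** *Assume the conditions of Theorem 3 and $L_n\theta_{10}=0$. Let $\hat\theta$ and $\tilde\theta$ be local minimizers of $\ell_p$ on $\mathcal N$ and on $\mathcal N\cap\{L_n\theta_1=0\}$, respectively. Then $2\{\ell_p(\tilde\theta)-\ell_p(\hat\theta)\}\to\chi_q^2$ in distribution.*

We turn to minimization over all of $\Theta$. Even without a penalty, this raises separate questions (Liang & Chen, 2023). Put $m(\theta)=\min(\|\theta-\theta_0\|,1)$ and $\psi(\theta)=m(\theta)\min\{m(\theta),1/T\}$. The next condition, used only for global minimization, makes the identification in A.1 uniform in $n$.

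- **B.3** The set $\Theta$ is convex, with diameter bounded by a power of $n$, and $\|E\{g(\theta)\}\|\ge c_0m(\theta)$ on $\Theta$ for some $c_0>0$.

**PROPOSITION 1.** *Assume the conditions of Theorem 3, and let $\hat\theta$ minimize $\ell_p$ over $\Theta$.*

*(a) Properties 1 and 2 of Theorem 3 hold for $\hat\theta$ if and only if $\mathrm{pr}(\hat\theta\in\mathcal N)\to1$.*

*(b) They hold if B.3 is satisfied and $\pi(\theta_0)-\pi(\theta)\le o(1)\psi(\theta)$ uniformly on $\Theta\setminus\mathcal N$.*

*(c) The smoothly clipped absolute deviation and minimax concave penalties satisfy the inequality in (b) if $\tau^2T(d+d^{1/2}/\beta)\to0$.*

By (a), restricting attention to $\mathcal N$ loses no case in which the global assertion is true. If $\beta$ is bounded away from zero, (c) admits every $\tau$ with $\tau/a_n\to\infty$ and $\tau\le n^{1/10}a_n$, throughout the range $p^5/n\to0$. The proof of (b) also shows that Theorem 2 applies to the global minimizer under B.3, and that Theorem 4 applies to the global minimizers under the hypotheses of (b).

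## 4. EXAMPLES

Each example satisfies A.1–A.7 and violates the oracle property. The first shows that some localization, or a further restriction on $\tau$, is needed. The others show that the conditions on the boundary, the Jacobian and the two derivatives of the penalty cannot be omitted.

Throughout, $\theta_0=(1,0,\ldots,0)^{\mathrm T}$, $r=2p$, $p\to\infty$ and $p^5/n\to0$. Unless stated otherwise, we use the smoothly clipped absolute deviation penalty with $\tau=a_n^{1/2}$, and the two-sample model

$$
g(Z;\theta)=\begin{pmatrix}X-\theta\\Y-\theta\end{pmatrix},\qquad X,Y\ \text{independent }N(\theta_0,I_p),\qquad\Theta=[-2,2]^p.
$$

This model satisfies B.1 and B.3.

*Example 1.* The global minimizer can be inconsistent although B.1–B.3 all hold. For fixed $p$, the average $P_ng(0)$ converges, and the convex hull of the $g_i(0)$ eventually contains any given ball. Hence, with probability tending to one,

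$$
-pP_ng(0)=\sum_iv_ig_i(0)
$$

for some probability vector $v$. This remains true if $p\to\infty$ slowly enough. The weights $w_i=(p/n+v_i)/(p+1)$ are then feasible in (1) at $\theta=0$, so $\ell_p(0)\le n\log(1+1/p)\le n/p$.

Take $\tau=p^{-1/4}$. Whenever $|\theta_1|\ge\tau$, we have $\ell_p(\theta)\ge n\tau^2>n/p$. The global minimizer thus has $|\hat\theta_1|<\tau\to0$, whereas $\theta_{10}=1$. Ghosh & Chaudhuri (2019) study the underlying degeneracy of empirical likelihood at false parameter values.

*Example 2.* If $\Theta=[-1,1]^p$, then $\hat\theta_1\le\theta_{10}$, and property 2 fails. Alternatively, keep $\Theta=[-2,2]^p$ and replace $\theta$ and $\theta_0$ by $\theta/n$ and $\theta_0/n$ in the estimating function and the normal laws. The singular values of $\Gamma$ now vanish. Since $V_p^{-1/2}=\sqrt2/n$, we get $\sqrt nV_p^{-1/2}(\hat\theta_1-1)\to0$, and property 2 fails again.

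*Example 3.* Large singular values can also destroy the oracle property. Let $p$ be a power of two, and let $D$ consist of $p$ columns of an $r\times r$ Hadamard matrix. Take $Z\sim N(D\theta_0,I_r)$, $g=Z-D\theta$ and $\tau=a_n(\log p)^{1/4}$, and let $\Theta$ be the unit ball about $\theta_0$.

In the parameter $\vartheta=r^{1/2}\theta$, the Jacobian $\Gamma$ has orthonormal columns, so Theorem 1 applies. If a minimizer had properties 1 and 2, it would satisfy $\|\hat\vartheta-\vartheta_0\|=O_p(n^{-1/2})$. Perturbing each of its zero coordinates would then give

$$
\max_{j\ge2}\sqrt n\,|(\Gamma^{\mathrm T}\bar g)_j|\le\sqrt n\,(\tau r^{-1/2}+\varepsilon_n)\le(\log p)^{1/4}+o_p(1).
$$

This is impossible, because the left side is the largest absolute value of $p-1$ independent standard normal variables.

*Example 4.* The zero penalty satisfies A.7. By Theorem 2, each coordinate of $\sqrt n\hat\theta_2$ then has a nondegenerate normal limit, so property 1 fails.

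Next take a smooth penalty with $0\le p_\tau'\le\tau$, whose derivative vanishes near $1$ and equals $\tau$ outside $[1-1/n,1+1/n]$. Only the last part of B.2 is violated. Choose $\rho=o(\tau)$ in (2). From any point within $\rho/2$ of $\theta_0$, lowering $\theta_1$ by $\rho/2$ reduces $\pi$ by at least $\tau(\rho/2-2/n)$. By Theorem 1 it changes $\ell/n$ by only $O_p(\rho^2)$. So, with probability tending to one, no such point minimizes $\ell_p$ over $\mathcal N$ or over $\Theta$.

## APPENDIX

### *Preliminaries*

Replacing $g$ by $\Sigma^{-1/2}g$ leaves $\ell$, $Q$ and $V$ unchanged, and by A.3 it alters norms only by bounded factors. We therefore take $\Sigma=I$. Let $\kappa>0$ be a constant lower bound for the singular values of $\Gamma$. Since $E\|\bar g\|^2=r/n$, we have $\|\bar g\|=O_p(a_n)=o_p(\rho)$.

Put $M=\sup_\Theta\|g(\theta)\|$. Summing the squared envelopes in A.5 gives functions $K$ and $H$, with $EK^2=O(p^2)$ and $EH^2=O(p^3)$, such that $\|\dot g(\theta)\|_F\le K$ on $\Theta$ and $\|\dot g(\theta)-\dot g(\theta_0)\|_F\le\rho H$ on $\mathcal N$. By A.2 and the Hölder and Markov inequalities,

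$$
E(M^3+MK+H)=O(p^{3/2}),\qquad \mathrm{pr}\{\max_iM(Z_i)>T\}=O(n^{1-3\alpha/10})\to0.\tag{5}
$$

Also

$$
\Delta=\|P_n\dot g(\theta_0)-\Gamma\|_F+\|P_ngg^{\mathrm T}(\theta_0)-I\|_F=O_p(p^{3/2}/T).\tag{6}
$$

To see this, split $gg^{\mathrm T}(\theta_0)$ according to whether $M\le T$. Use second moments for the truncated part and for $\dot g$, and first moments for the other part. Since $M^4\le TM^3$ when $M\le T$, and $M^2\le M^3/T$ otherwise,

$$
E\Delta\le(EK^2/n)^{1/2}+(T\,EM^3/n)^{1/2}+2EM^3/T=O(pn^{-3/10})=O(p^{3/2}/T).
$$

For nonrandom $q\times r$ matrices with $U_nU_n^{\mathrm T}\to G$, we have $n^{-1/2}E\|U_ng(\theta_0)\|^3=O(p^{3/2}n^{-1/2})\to0$. Lyapunov's theorem gives

$$
\sqrt nU_n\bar g\to N(0,G)\quad\text{in distribution}.\tag{7}
$$

Finally, let $F(\theta,\lambda)=P_n\log\{1+\lambda^{\mathrm T}g(\theta)\}$, defined when every argument of the logarithm is positive. We use the standard duality

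$$
\ell(\theta)\ge nF(\theta,\lambda),\quad\text{with equality if }\nabla_\lambda F(\theta,\lambda)=0.\tag{8}
$$

Indeed, for feasible weights the numbers $nw_i\{1+\lambda^{\mathrm T}g_i(\theta)\}$ average to one, so their product is at most one. If $\nabla_\lambda F=0$, the weights that make all these numbers equal to one satisfy $\sum w_ig_i=0$ and $\sum w_i=\sum w_i(1+\lambda^{\mathrm T}g_i)=1$, so they are feasible.

### *Proof of Theorem 1*

Define

$$
R(\theta,\lambda)=F(\theta,\lambda)-\lambda^{\mathrm T}\mu(\theta)+\tfrac12\|\lambda\|^2
$$

on the convex set where $\theta\in\mathcal N$ and $\|\lambda\|\le(2+\|\Gamma\|)\rho$. Write $x=\lambda^{\mathrm T}g(\theta)$. By (2) and (5), with probability tending to one, $\|\bar g\|\le\rho$ and $|x|\le1/2$ for every observation throughout this set. We work on that event.

Differentiating, and using $(1+x)^{-1}=1-x/(1+x)=1-x+x^2/(1+x)$, gives

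$$
\begin{aligned}
\nabla_\theta R&=\{P_n\dot g(\theta)-\Gamma\}^{\mathrm T}\lambda-P_n\frac{x\,\dot g(\theta)^{\mathrm T}\lambda}{1+x},\\
\nabla_\lambda R&=\{P_ng(\theta)-\mu(\theta)\}-\{P_ngg^{\mathrm T}(\theta)-I\}\lambda+P_n\frac{x^2g(\theta)}{1+x}.
\end{aligned}
$$

The two terms with denominators have norms at most $2\|\lambda\|^2P_n(MK)$ and $2\|\lambda\|^2P_nM^3$. For the other terms,

$$
\|P_n\dot g(\theta)-\Gamma\|\le\Delta+\rho P_nH,\qquad\|P_ngg^{\mathrm T}(\theta)-I\|\le\Delta+2\rho P_n(MK),
$$

and integrating the first bound from $\theta_0$ gives $\|P_ng(\theta)-\mu(\theta)\|\le\rho(\Delta+\rho P_nH)$. Hence $R$ is jointly $\delta$-Lipschitz, where for a constant $C$

$$
\delta=C\rho\{\Delta+\rho P_n(M^3+MK+H)\}=o_p(p^{3/2}/T^2)=o_p(n^{-1/2}).
$$

Here we used (5), (6), $\rho=o(1/T)$ and $p^{3/2}/T^2=n^{-1/2}(p^5/n)^{1/10}$.

Now complete the square. For $\theta\in\mathcal N$ and $\|u\|\le\rho$, the point $\lambda=\mu(\theta)+u$ is in the range above, and

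$$
F\{\theta,\mu(\theta)+u\}=Q(\theta)-\tfrac12\|u\|^2+R\{\theta,\mu(\theta)+u\}.
$$

With probability tending to one, $\delta<\rho/2$. The right side is then smaller everywhere on the sphere $\|u\|=\rho$ than at $u=0$. Its maximum over the ball is thus attained at a stationary point, and (8) yields

$$
\ell(\theta)/n-Q(\theta)=\max_{\|u\|\le\rho}\Big[R\{\theta,\mu(\theta)+u\}-\tfrac12\|u\|^2\Big].\tag{9}
$$

For each $u$, the bracket is $(1+\|\Gamma\|)\delta$-Lipschitz in $\theta$. The range of $u$ does not depend on $\theta$, so the maximum has the same Lipschitz constant. ∎

### *Proofs of Theorems 2 and 3*

For a linear subspace $S$ containing $\theta_0$, let $\theta_S$ minimize $Q$ over $S$, and let $\Pi_S$ be the orthogonal projection onto $\Gamma S$. By least squares,

$$
\Gamma(\theta_S-\theta_0)=-\Pi_S\bar g,\qquad Q(\theta)=Q(\theta_S)+\tfrac12\|\Gamma(\theta-\theta_S)\|^2\quad(\theta\in S).\tag{10}
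$$

In particular $\|\theta_S-\theta_0\|\le\|\bar g\|/\kappa$, so $\theta_S\in\mathcal N$ with probability tending to one.

**LEMMA 1.** *Suppose that $\theta_S\in\mathcal N$ and that $W$ is $\varepsilon$-Lipschitz on $\mathcal N$. If $\theta$ locally minimizes $Q+W$ on $\mathcal N\cap S$, then $\|\theta-\theta_S\|\le\varepsilon/\kappa^2$.*

*Proof.* Put $h=\theta-\theta_S$. For $0<t<1$, the point $\theta-th$ lies in $\mathcal N\cap S$. Moving there lowers $Q$ by $(t-t^2/2)\|\Gamma h\|^2$ and raises $W$ by at most $t\varepsilon\|h\|$. Letting $t\downarrow0$ gives $\kappa^2\|h\|^2\le\varepsilon\|h\|$. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $S=\mathbb R^p$ and $W=\ell/n-Q$. It gives $\|\hat\theta_E-\theta_0+V\Gamma^{\mathrm T}\bar g\|=o_p(n^{-1/2})$, and hence the rate. Since $\|V^{-1/2}\|=\|\Gamma\|$ is bounded, the limit follows from (7) with $U_n=-A_nV^{1/2}\Gamma^{\mathrm T}$. ∎

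*Proof of Theorem 3.* Write

$$
\ell_p(\theta)/n=Q(\theta)+W(\theta)+\sum_{j\notin\mathcal A}p_\tau(|\theta_j|),\qquad W(\theta)=\ell(\theta)/n-Q(\theta)+\sum_{j\in\mathcal A}p_\tau(|\theta_j|).
$$

Since $\rho=o(\beta)$, no coordinate in $\mathcal A$ vanishes on $\mathcal N$. By A.7 and (3), the gradient of the sum over $\mathcal A$ has norm $o(n^{-1/2})$ uniformly on $\mathcal N$. By Theorem 1, with probability tending to one, $W$ is therefore Lipschitz on $\mathcal N$ with constant $o_p(n^{-1/2})$. In particular, $\ell_p$ is continuous there and attains its minimum.

For property 1, note that $\nabla Q=\Gamma^{\mathrm T}\mu$, so $Q+W$ has Lipschitz constant $O_p(\rho)=o_p(\tau)$ on $\mathcal N$. With probability tending to one, this constant is below $c\tau/2$. Replace $\hat\theta_2$ by $(1-t)\hat\theta_2$, where $0<t<1$. The new point lies in $\mathcal N$. By (3), the sum over $j\notin\mathcal A$ falls by at least $c\tau t\|\hat\theta_2\|$, while $Q+W$ rises by at most half that amount. Local minimality forces $\hat\theta_2=0$.

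It follows that $\hat\theta$ locally minimizes $Q+W$ on $\mathcal N\cap S$, where $S=\{\theta:\theta_2=0\}$. The first block of $\theta_S$ is $\theta_{10}-V_p\Gamma_1^{\mathrm T}\bar g$, so Lemma 1 gives (4). Since $\|V_p^{-1/2}\|=\|\Gamma_1\|$ is bounded,

$$
\sqrt nB_nV_p^{-1/2}(\hat\theta_1-\theta_{10})=\sqrt nU_n\bar g+o_p(1),\qquad U_n=-B_nV_p^{1/2}\Gamma_1^{\mathrm T}.
$$

As $U_nU_n^{\mathrm T}=B_nB_n^{\mathrm T}\to G$, property 2 follows from (7). ∎

### *Proof of Theorem 4*

Keep $S$ and $W$ from the last proof, and put $S_0=S\cap\{L_n\theta_1=0\}$. Shrinking $\theta_2$ preserves the constraint, so the same argument gives $\tilde\theta\in S_0$ with probability tending to one, and $\|\tilde\theta-\theta_{S_0}\|=o_p(n^{-1/2})$.

The projection $\Pi_S-\Pi_{S_0}$ has rank $q$, so it equals $U_n^{\mathrm T}U_n$ for some $U_n$ with $U_nU_n^{\mathrm T}=I_q$. By (10), $\Gamma(\theta_{S_0}-\theta_S)=U_n^{\mathrm T}U_n\bar g$. Thus $\|\tilde\theta-\hat\theta\|=O_p(n^{-1/2})$, and $n\{W(\tilde\theta)-W(\hat\theta)\}=o_p(1)$. Using (10) again,

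$$
2\{\ell_p(\tilde\theta)-\ell_p(\hat\theta)\}=n\|\Gamma(\tilde\theta-\theta_S)\|^2-n\|\Gamma(\hat\theta-\theta_S)\|^2+o_p(1)=n\|U_n\bar g\|^2+o_p(1).
$$

The result follows from (7). ∎

### *Proof of Proposition 1*

(a) Sufficiency is Theorem 3. For necessity, put $X_n=\sqrt nV_p^{-1/2}(\hat\theta_1-\theta_{10})$. Property 2 applies to every sequence of unit vectors, so

$$
\sup_{\|v\|=1}\mathrm{pr}(|v^{\mathrm T}X_n|>t_n)\to0\quad\text{whenever }t_n\to\infty.
$$

Let $\xi$ be uniform on $\{-1,1\}^d$ and independent of the data. For fixed $y$, $E(\xi^{\mathrm T}y)^2=\|y\|^2$ and $E(\xi^{\mathrm T}y)^4\le3\|y\|^4$. The Paley–Zygmund inequality then gives $\mathrm{pr}(|\xi^{\mathrm T}y|\ge\|y\|/2)\ge3/16$. Consequently

$$
\mathrm{pr}(\|X_n\|>2t_nd^{1/2})\le\tfrac{16}3\,\mathrm{pr}(|d^{-1/2}\xi^{\mathrm T}X_n|>t_n)\to0.
$$

So $\|X_n\|=O_p(d^{1/2})$. With property 1 and $\|V_p^{1/2}\|\le1/\kappa$, this gives $\|\hat\theta-\theta_0\|=O_p(a_n)=o_p(\rho)$.

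(b) We use the bracketing maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.2). If a class of functions has envelope $J$ and is covered by $N(\eta)$ brackets of $L_2$-size $\eta(EJ^2)^{1/2}$, then for a universal constant $C$

$$
E\sup_f|(P_n-E)f|\le C(EJ^2/n)^{1/2}\int_0^1\{1+\log N(\eta)\}^{1/2}\,d\eta.
$$

For $\theta\in\Theta\setminus\mathcal N$, put $f_\theta=\{g(\theta)-g(\theta_0)\}/m(\theta)$ and $J=K+2M$. For large $n$ we have $m\ge\rho\ge n^{-1/2}$ on this set. By convexity of $\Theta$,

$$
\|f_\theta\|\le J,\qquad\|f_\theta-f_{\theta'}\|\le2J\|\theta-\theta'\|/\rho.
$$

Nets in $(v,\theta)$ therefore give $\log N(\eta)=O\{p\log(n/\eta)\}$ for the class $\{v^{\mathrm T}f_\theta:\|v\|\le1,\ \theta\in\Theta\setminus\mathcal N\}$. Hence

$$
\sup_\theta\|(P_n-E)f_\theta\|=O_p\{(p^3\log n/n)^{1/2}\}=o_p(1).
$$

Now $P_ng(\theta)=Eg(\theta)+\bar g+m(\theta)(P_n-E)f_\theta$. By B.3 and (6), with probability tending to one, all $\theta\in\Theta\setminus\mathcal N$ satisfy

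$$
\|P_ng(\theta)\|\ge c_0m/2,\qquad\|P_ngg^{\mathrm T}(\theta)\|\le2+2mP_n(MJ).
$$

As in Newey & Smith (2004), we evaluate $F$ at a multiplier in the direction of $P_ng(\theta)$. Give it length $t=\gamma\min(m,1/T)$, where $\gamma=\min(c_0/8,1/2)$. By (5) we may assume that $|\lambda^{\mathrm T}g_i(\theta)|\le1/2$ for all $i$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (8) gives

$$
\ell(\theta)/n\ge tm\{c_0/2-2\gamma-P_n(MJ)/T\}\ge\gamma c_0\psi(\theta)/8.
$$

The last step holds with probability tending to one, because $P_n(MJ)/T=O_p(pn^{-3/10})=o_p(1)$.

On the other hand, (9) and $R(\theta_0,0)=0$ give $\ell(\theta_0)/n\le\|\bar g\|^2/2+2\rho\delta=o_p(\rho^2)$. Outside $\mathcal N$ we have $\psi\ge\rho^2$. With the hypothesis on $\pi$, it follows that $\ell_p(\theta)>\ell_p(\theta_0)$ throughout $\Theta\setminus\mathcal N$, with probability tending to one. Now apply (a).

(c) For constants $a$ and $C$, both penalties vanish at zero, take values in $[0,C\tau^2]$, and equal their maximum on $[a\tau,\infty)$. Let $k$ count the indices $j\in\mathcal A$ with $|\theta_j|<a\tau$. Then $\pi(\theta_0)-\pi(\theta)\le Ck\tau^2$, which settles the case $k=0$. If $k\ge1$ and $n$ is large, A.6 gives $\|\theta-\theta_0\|\ge k^{1/2}\beta/2$. Therefore $4\psi(\theta)\ge\min(k\beta^2,\,k^{1/2}\beta/T,\,1/T)$, and

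$$
\frac{\pi(\theta_0)-\pi(\theta)}{\psi(\theta)}\le4C\max\Big(\frac{\tau^2}{\beta^2},\ \frac{\tau^2Td^{1/2}}{\beta},\ \tau^2Td\Big)\to0.\qquad∎
$$
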